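# A Sharp Threshold for Simple Averaging of Debiased Correlation Estimates from Bounded Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed feature screening estimates a correlation measure from $m$ data segments of size $n=N/m$. Componentwise debiasing keeps the centralized exponential probability bound with bounded $n$, by averaging several statistics and combining them afterwards. We determine when a single averaged statistic can do the same. Suppose the variables lie in $[-1,1]$ and have standard deviations at least $\sigma\in(0,1)$. For Pearson correlation and the standardized SIRS measure, the threshold is $n\sim\log N/\{2\beta(\sigma)\}$. The constant is given by explicit integrals, and $\beta(\sigma)\sim\pi^2\sigma^2/8$ as $\sigma\to0$. Above the threshold, a plain average of debiased local estimates has the centralized bound and is asymptotically equivalent to the centralized estimator. Below it, no monotone function of the average of a common local statistic has that bound. For distance correlation we prove the same lower bound and an upper bound of order $\log N$.

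*Key words*: Feature screening; Divide-and-conquer; Bias correction; Lower bound; Obstacle problem.

## 1 Introduction

Correlation-based screening ranks features by a marginal measure of association with the response. Common choices are Pearson correlation (Fan and Lv, 2008), the SIRS measure (Zhu et al., 2011) and distance correlation (Li et al., 2012). When $N$ observations are stored in $m$ segments of size $n$, the simplest approach is to average the $m$ local estimates. This reduces their variance but leaves their bias unchanged.

Li et al. (2019) noted that a nonlinear measure is hard to debias on each segment, and proposed aggregated correlation screening (ACS) instead. ACS writes the measure as a function of several component parameters, averages a local U-statistic for each, and applies the function last. Its error exceeds $cN^{-\tau}$ with probability exponentially small in $N^{1-2\tau}$, even for bounded $n$. Their representations use five components for Pearson correlation and eight for distance correlation. This leaves open whether several components are needed, or whether one sufficiently well debiased local estimate would give the same guarantee.

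Existing results on averaging do not settle the question. Uncorrected averages typically need $n$ to be at least of order $\sqrt N$, and bias corrections of fixed order lower this to a smaller power of $N$ (Zhang et al., 2013; Rosenblatt and Nadler, 2016; Gu and Chen, 2022). Corrections of higher order are studied by Jiao and Han (2020) and Koltchinskii and Li (2023). Olkin and Pratt (1958) removed the bias of the correlation coefficient exactly, but only under normality. For coin tosses, the work of Nacu and Peres (2005) yields bounded estimators of analytic functions with exponentially small bias, without identifying the best exponent. Polynomial approximation (Cai and Low, 2011; Wu and Yang, 2016) and complex analysis (Polyanskiy et al., 2017; Polyanskiy and Wu, 2019) have been used to balance bias and variance for other functionals. We borrow both viewpoints.

In this paper we find the exact limit of simple averaging for variables in $[-1,1]$ with standard deviations at least $\sigma$. For the Pearson and SIRS measures, the probability bound of ACS can be kept with $\exp\{(2\beta(\sigma)-\epsilon)n\}$ segments. It cannot be kept with $\exp\{(2\beta(\sigma)+\epsilon)n\}$ segments, whatever statistic the segments use and whatever monotone transformation follows the averaging. The constant $\beta(\sigma)$ is not the rate of best polynomial approximation. It comes from a planar obstacle problem, which we solve explicitly. We also show that $n\ge C\log N$ suffices for every analytic function of components with bounded kernels, including distance correlation.

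Section 2 formulates the problem and describes the local estimators. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Screening by averaged local estimates

Each feature is processed separately, so we write $(X,Y)$ for one feature and the response. Let $v_X$ and $v_Y$ be their variances. Fix $\sigma\in(0,1)$, and let $\mathcal P_\sigma$ be the class of all laws on $[-1,1]^2$ with $v_X,v_Y\ge\sigma^2$. The data are $N=nm$ independent observations from $P\in\mathcal P_\sigma$, divided into segments $\mathcal D_1,\dots,\mathcal D_m$ of size $n$. Limits are taken along a sequence of designs $(n,m)$ with $N\to\infty$.

We estimate a correlation measure $\omega=\omega(P)$ by

$$
\bar\omega=G\Big(\frac1m\sum_{l=1}^mT(\mathcal D_l)\Big), \tag{2.1}
$$

where $T$ is a real-valued statistic and $G$ is monotone. Both may depend on $n$, $m$ and $\sigma$. We call $\bar\omega$ a *plain average* when $G$ is the identity. Features are then screened by the size of $|\bar\omega|$.

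We say that $\bar\omega$ has the *centralized bound* if, for every $c>0$ and $\tau\in(0,1/2)$, there is a constant $\eta>0$ such that along the sequence

$$
\sup_{P\in\mathcal P_\sigma}P\big(|\bar\omega-\omega|\ge cN^{-\tau}\big)\le\eta\exp(-N^{1-2\tau}/\eta). \tag{2.2}
$$

This is the conclusion of Theorem 1 of Li et al. (2019) for one feature, taken uniformly over the class. It is what allows the number of features to grow exponentially in a power of $N$.

### 2.2 Debiasing a local estimate

Suppose $\omega=g(\theta)$, where $\theta\in\mathbb R^s$ is the mean of a bounded symmetric kernel of degree $k$. Let $K$ be a compact set containing all possible values of $\theta$, and let $g$ be real analytic near $K$. Write $g_j(t;\cdot)$ for the $j$-linear form $D^jg(t)/j!$. By compactness there are $M,\varrho>0$ such that, for every $t\in K$, the Taylor series at $t$ represents $g$ within distance $\varrho$ and

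$$
|g_j(t;w_1,\dots,w_j)|\le M\varrho^{-j}|w_1|\cdots|w_j|,\qquad j\ge0. \tag{2.3}
$$

With a small constant $\epsilon_0>0$, each segment proceeds as follows.

1. Put $r=\lfloor n/(2k)\rfloor$. Evaluate the kernel on $2r$ disjoint $k$-tuples to obtain $W_1,\dots,W_{2r}$.
2. Let $\check\theta$ be a point of $K$ nearest to $\bar W=r^{-1}\sum_{i\le r}W_i$.
3. For each $1\le j\le J=\lfloor\epsilon_0r\rfloor$, form $j$ disjoint blocks of size $\lfloor r/j\rfloor$ from $W_{r+1},\dots,W_{2r}$. Denote their means by $V_{j1},\dots,V_{jj}$.
4. Compute
$$
T'=g(\check\theta)+\sum_{j=1}^Jg_j(\check\theta;V_{j1}-\check\theta,\dots,V_{jj}-\check\theta). \tag{2.4}
$$
Clip $T'$ to $[-2M,2M]$, and average the result over all orderings of the segment.

This is a sample-split Taylor estimator of the kind studied by Koltchinskii and Li (2023), with order proportional to $n$. Its bias is exponentially small. To reach the optimal exponent, we apply it to a small part of the segment and use the remaining observations to estimate its bias. That correction is constructed in the proof of Theorem 2.

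### 2.3 Examples

1. **Pearson correlation.** Here $\omega=\rho=\operatorname{cov}(X,Y)\,v_X^{-1/2}v_Y^{-1/2}$.

2. **SIRS measure.** For a feature standardized by its own mean and variance,
$$
\omega=v_X^{-1}\int\operatorname{cov}^2\{X,I(Y<y)\}\,dP_Y(y).
$$
The integral has a bounded kernel of degree five. If $X,Y\in\{-1,1\}$ and $EY=0$, then $\omega=\rho^2/8$.

3. **Distance correlation.** As in Li et al. (2019), $\omega$ is the squared distance correlation, a function of eight components with continuous kernels. The class $\mathcal P_\sigma$ is weakly compact and its margins are nondegenerate, so the distance variances in the denominator are bounded away from zero. If $X,Y\in\{-1,1\}$, the identity $|X-X'|=1-XX'$ gives $\omega=\rho^2$.

The signed Kendall correlation is itself a component parameter and needs no debiasing.

## 3 Theoretical Analysis

We use the following conditions on the measure.

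**C1** $\omega=g(\theta)$, where $\theta$ is the mean of a bounded vector-valued kernel of fixed degree and $g$ is real analytic near the closure of $\theta(\mathcal P_\sigma)$.

**C2** $\omega=\theta_0\,v_X^{-e_1}v_Y^{-e_2}$, where $e_1,e_2\ge0$ and $\theta_0$ is the mean of a bounded kernel of fixed degree.

**C3** There are $c_0>0$ and $e_0\in\{1,2\}$ such that $\omega=c_0\rho^{e_0}$ for all laws in $\mathcal P_\sigma$ supported on $\{-1,1\}^2$ with $EY=0$ and $\rho>0$.

Condition C2 implies C1 with $\theta=(\theta_0,v_X,v_Y)$. All three examples satisfy C1 and C3, and the first two satisfy C2. Under C1, let $\hat\omega=g(U_N)$ be the centralized estimator, where $U_N$ is the U-statistic for $\theta$ from all $N$ observations.

**Proposition 1.** *Under C1, there are a constant $C_0$ and uniformly bounded statistics $T_n$ with the following property. If $n\ge C_0\log N$, then the plain average satisfies, for some $\eta>0$,*

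$$
\sup_{P\in\mathcal P_\sigma}P(|\bar\omega-\omega|\ge\varepsilon)\le\eta\exp(-N\varepsilon^2/\eta)\quad\text{for all }\varepsilon>0, \tag{3.1}
$$

*and, for every $P\in\mathcal P_\sigma$,*

$$
\sqrt N(\bar\omega-\hat\omega)\to0\quad\text{in probability}. \tag{3.2}
$$

Since (3.1) implies (2.2), simple averaging tolerates exponentially many segments. To describe the best exponent, define for $0<a<\min(1,b)$

$$
\begin{aligned}
L(a,b)&=\frac2\pi\int_0^a\frac{t\operatorname{artanh}t}{\sqrt{(a^2-t^2)(b^2-t^2)}}\,dt,\\
R(a,b)&=\frac{2ab}\pi\int_0^a\frac{\operatorname{artanh}t}{t\sqrt{(a^2-t^2)(b^2-t^2)}}\,dt,\\
B(a,b)&=\int_0^a\frac{\partial L(w,b)}{\partial w}\int_w^b\sqrt{\frac{b^2-t^2}{t^2-w^2}}\,dt\,dw .
\end{aligned}
$$

**Proposition 2.** *For each $\sigma\in(0,1)$, the equations*

$$
L(a,b)=\arccos\sigma,\qquad R(a,b)=\pi/2 \tag{3.3}
$$

*have exactly one solution. Let $\beta(\sigma)$ be the value of $B$ there. Then $0<\beta(\sigma)<\infty$, and $\beta(\sigma)/\sigma^2\to\pi^2/8$ as $\sigma\to0$.*

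Our main result is the following lower bound.

**Theorem 1.** *Suppose C3 holds. If an estimator (2.1), with arbitrary $T$ and monotone $G$, has the centralized bound (2.2), then*

$$
\liminf\frac n{\log N}\ge\frac1{2\beta(\sigma)} .
$$

*This remains true if (2.2) is required only for the laws in $\mathcal P_\sigma$ supported on $\{-1,1\}^2$.*

Theorem 1 places no moment or smoothness condition on $T$ and no continuity condition on $G$. The next theorem shows that its constant is exact for measures that also satisfy C2.

**Theorem 2.** *Suppose C2 holds and $\liminf n/\log N>1/\{2\beta(\sigma)\}$. Then there are uniformly bounded statistics $T_n$ whose plain average satisfies (3.1) and (3.2).*

Sure screening follows by a union bound. Suppose each $(X_j,Y)$ has its law in $\mathcal P_\sigma$, and $|\omega_j|\ge2cN^{-\tau}$ on the set $\mathcal M$ of relevant features. Then $\{j:|\bar\omega_j|\ge cN^{-\tau}\}$ contains $\mathcal M$ with probability at least $1-\eta|\mathcal M|\exp(-c^2N^{1-2\tau}/\eta)$.

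The two theorems measure what componentwise debiasing gains. For Pearson correlation, the two components $\operatorname{cov}(X,Y)$ and $v_Xv_Y$ give (3.1) for every $n\ge4$, by Hoeffding's inequality and truncation of the denominator. With one component and a monotone link, the required segment size jumps to $\log N/\{2\beta(\sigma)\}$. For small $\sigma$ this is about

$$
\frac{4\log N}{\pi^2\sigma^2}.
$$

Bias alone does not explain this value. Every polynomial of degree $n/2$ in a variance has an unbiased estimator. By Bernstein's classical theorem, such polynomials approximate $v^{-1/2}$ on $[\sigma^2,1]$ with error $\exp\{-n\operatorname{artanh}\sigma+o(n)\}$. That exponent is of order $\sigma$, whereas $\beta(\sigma)$ is of order $\sigma^2$. The difference arises because (2.2) also limits how large $T$ can be on rare samples.

## 4 Concluding Remarks

For bounded data, we have found the segment size at which an average of local Pearson or SIRS estimates can match the probability bound of ACS. For distance correlation the threshold is of order $\log N$, but we have not determined its constant. The lower bound applies to every class containing $\mathcal P_\sigma$, whereas the upper bounds use boundedness and a known $\sigma$. The construction in Theorem 2 is asymptotic, and we make no claim about its performance at moderate $n$.

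Two features of the formulation matter. Some restriction on $G$ is necessary, since an arbitrary function could decode several rounded sums from the digits of one number. Also, (2.2) asks for an estimate that is accurate at all signal levels. If only one threshold $\gamma$ is of interest, comparing $|\rho|$ with $\gamma$ reduces to finding the sign of $\operatorname{cov}^2(X,Y)-\gamma^2v_Xv_Y$, which has an unbiased estimator when $n\ge4$.

## Appendix

The letters $C$ and $c$ denote positive constants that do not depend on $n$, $m$ or $P$. We write $\|\cdot\|_2$ for the $L^2(P)$ norm and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. The standard facts on subharmonic functions that we use are in Ransford (1995).

We say that $T_n$ has *bias exponent* $\lambda>0$ if, for all large $n$ and uniformly over the class of laws considered,

$$
\begin{gathered}
|T_n|\le C,\qquad |ET_n-\omega|\le Ce^{-\lambda n},\qquad\|T_n-\omega\|_{\psi_2}\le Cn^{-1/2},\\
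\|T_n-\omega-\nabla g(\theta)^T(U_n-\theta)\|_2\le C/n .
\end{gathered}\tag{A.1}
$$

Here $U_n$ is the U-statistic for $\theta$ on one segment.

**Lemma 1.** *Under C1, if $T_n$ has bias exponent $\lambda$ on $\mathcal P_\sigma$ and $\liminf n/\log N>1/(2\lambda)$, then its plain average satisfies (3.1) and (3.2).*

**Proof of Lemma 1.** The bias is $o(N^{-1/2})$. Independence of the segments gives $\|\bar\omega-E\bar\omega\|_{\psi_2}\le C(nm)^{-1/2}$, and (3.1) follows.

The average of the $m$ remainders in the last bound of (A.1) has mean $o(N^{-1/2})$ and variance at most $C/(n^2m)=o(1/N)$. By Hoeffding's decomposition, $U_n-\theta$ differs from its linear projection by a centered term of variance $O(n^{-2})$. Hence $\bar\omega$ and $\hat\omega$ have the same linear expansion up to $o_p(N^{-1/2})$. $\square$

**Proof of Proposition 1.** We show that the estimator of Section 2.2 has a positive bias exponent on any class of laws with $\theta\in K$. Put

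$$
A_j=2|\bar W-\theta|+\frac1j\sum_{i=1}^j|V_{ji}-\theta| .
$$

We have $|\check\theta-\theta|\le2|\bar W-\theta|$. By (2.3) and the arithmetic–geometric mean inequality, the $j$th summand in (2.4) is therefore at most $M(A_j/\varrho)^j$ in absolute value.

Moreover, $EA_j\le C\sqrt{j/r}$, and changing one $W_i$ changes $A_j$ by at most $C/r$. The bounded differences inequality gives

$$
P\big(A_j\ge C\sqrt{j/r}+t\big)\le e^{-crt^2},\qquad\|A_j\|_{\psi_2}\le C\sqrt{j/r}.
$$

Let $\mathcal E=\{\max_{j\le J}A_j\le\varrho/2\}$. For all sufficiently small $\epsilon_0$ we obtain $P(\mathcal E^c)\le re^{-cr}$, with $c$ independent of $\epsilon_0$.

On $\mathcal E$ we have $|T'|\le2M$, so the clipped statistic $T''$ equals $T'$. Everywhere, $|T'|\le C^J$, with $C$ independent of $\epsilon_0$. The blocks within each summand are independent, so $E(T'\mid\check\theta)$ is the Taylor polynomial of degree $J$ at $\check\theta$, evaluated at $\theta$. Its error is at most $M2^{-J}$ when $|\check\theta-\theta|\le\varrho/2$. Thus

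$$
|ET''-g(\theta)|\le M2^{-J}+C^Jre^{-cr},
$$

which is exponentially small in $n$ when $\epsilon_0$ is small.

On $\mathcal E$, Taylor's formula also gives

$$
|T''-g(\theta)|\le C\sum_{j\le J}2^{-j}A_j,\qquad
|T''-g(\theta)-\nabla g(\theta)^T(V_{11}-\theta)|\le C\sum_{j\le J}2^{-j}A_j^2 .
$$

On $\mathcal E^c$ both left sides are bounded. Hence the first has $\psi_2$ norm $O(n^{-1/2})$ and the second has $L^2$ norm $O(1/n)$. Averaging over orderings preserves the mean, increases neither norm, and turns $V_{11}$ into $U_n$. This proves (A.1), and Lemma 1 completes the proof. $\square$

**Proof of Proposition 2.** Put $\kappa=a/b$. With $S=\sin\vartheta$,

$$
L=\frac{2\kappa}\pi\int_0^{\pi/2}\frac{S\operatorname{artanh}(aS)}{\sqrt{1-\kappa^2S^2}}\,d\vartheta,\qquad
R=\frac2\pi\int_0^{\pi/2}\frac{\operatorname{artanh}(aS)}{S\sqrt{1-\kappa^2S^2}}\,d\vartheta .
$$

In the coordinates $(a,\kappa)\in(0,1)^2$, differentiation gives $R_a>L_a>0$ and $R_\kappa=\kappa L_\kappa>0$. For fixed $a$, the value of $L$ increases from $0$ to $\infty$ with $\kappa$. The equation $L=\arccos\sigma$ therefore defines a smooth curve $\kappa(a)$, along which

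$$
dR/da=R_a-\kappa L_a>0. \tag{A.2}
$$

Differentiation in $a$ shows that $(2/\pi)\int_0^{\pi/2}S^{-1}\operatorname{artanh}(aS)\,d\vartheta=\arcsin a$. Also,

$$
R-L=\frac2\pi\int_0^{\pi/2}\frac{\operatorname{artanh}(aS)}S\cdot\frac{1-\kappa S^2}{\sqrt{1-\kappa^2S^2}}\,d\vartheta, \tag{A.3}
$$

where the last fraction lies in $[\cos^2\vartheta,1]$. So $R\to\arccos\sigma<\pi/2$ along the curve as $a\to0$. On the other hand, $L\le C\kappa/\sqrt{1-\kappa^2}$ keeps $\kappa(a)$ away from zero. Hence $R\ge\arcsin a+a\kappa^2/4>\pi/2$ for $a$ near one. It follows that (3.3) has a unique solution.

Next, expand $\operatorname{artanh}(t)/\sqrt{b^2-t^2}=\sum_{j\ge0}\alpha_jt^{2j+1}$, where all $\alpha_j$ are positive. Put $I_j=\int_0^{\pi/2}\sin^j\vartheta\,d\vartheta$ and

$$
\mu(w)=\sum_{j\ge0}\alpha_jw^{2j+1}/I_{2j+1},\qquad0\le w<\min(1,b).
$$

Termwise integration and the identity $jI_jI_{j-1}=\pi/2$ give

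$$
\int_0^t\frac{\mu(w)\,dw}{\sqrt{t^2-w^2}}=\frac{\operatorname{artanh}t}{\sqrt{b^2-t^2}},\qquad
L=\int_0^a\mu(w)\,dw,\qquad R=b\int_0^a\frac{\mu(w)}w\,dw. \tag{A.4}
$$

In particular $\partial L(w,b)/\partial w=\mu(w)=O(w)$, so $B$ is positive, finite and continuous. By Fubini's theorem,

$$
B=\int_0^by(t)\,dt,\qquad y(t)=\int_0^{\min(a,t)}\mu(w)\sqrt{\frac{b^2-t^2}{t^2-w^2}}\,dw. \tag{A.5}
$$

The function $y$ equals $\operatorname{artanh}t$ on $[0,a]$ and decreases strictly to zero on $[a,b]$.

Finally, let $\sigma\to0$ in (3.3). Since $L\le\kappa R$, we have $\kappa\to1$. Since $R-L=\arcsin\sigma$, equation (A.3) gives first $a\to0$ and then $\arcsin\sigma\sim2a/\pi$. By (A.5),

$$
0\le B-\int_0^a\operatorname{artanh}t\,dt\le(b-a)\operatorname{artanh}a=o(a^2).
$$

Thus $B\sim a^2/2\sim\pi^2\sigma^2/8$. $\square$

Both theorems rest on the next lemma. It solves the obstacle problem by the classical hodograph method, in which the gradient of the solution serves as the coordinate.

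**Lemma 2.** *Let $0<a<\min(1,b)$, let $L,R,B$ be evaluated at $(a,b)$, and put $y_1=\operatorname{artanh}a$. There is a domain*

$$
\Omega=\{x+iy:\ |y|<y_1,\ |x|<x_*(|y|)\},
$$

*where $x_*$ is continuous, nonincreasing and positive on $[0,y_1)$, with $x_*(0)=R>L$. There is also a continuous subharmonic function $u$ on $\mathbb C$, even in $x$ and in $y$, such that:*

*(i) $u=\log\cosh y$ outside $\Omega$, and $-B\le u<\log\cosh y$ in $\Omega$;*

*(ii) $u=-B$ on $[-L,L]$, and $u$ is harmonic in $\Omega\setminus[-L,L]$.*

**Proof of Lemma 2.** For $t$ in the open first quadrant, define

$$
\Psi(t)=\int_0^a\mu(w)\sqrt{\frac{t^2-b^2}{t^2-w^2}}\,dw .
$$

The ratio lies in the upper half-plane, and we take the principal root. For bounded $t$ the integrand is $O(|\operatorname{Re}t-w|^{-1/2})$, hence uniformly integrable. So $\Psi$ extends continuously to the closed quadrant, and $\Psi(t)=L+O(|t|^{-2})$ at infinity. By (A.4) and (A.5), its boundary values are as follows.

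- On $[0,a]$, the imaginary part is $\operatorname{artanh}t$. The real part is $R$ at $0$, positive on $[0,a)$, and zero at $a$.
- On $[a,b]$, the point $\Psi(t)=iy(t)$ moves strictly downward from $iy_1$ to $0$.
- On $[b,\infty]$, $\Psi$ is real and increases strictly from $0$ to $L$.
- As $t$ goes from $i\infty$ to $0$ along the imaginary axis, $\Psi$ is real and increases strictly from $L$ to $R$.

The boundary is thus mapped bijectively onto a Jordan curve. By the argument principle, $\Psi$ maps the quadrant conformally onto the interior $\Omega_+$ of this curve, and it is a homeomorphism of the closures. Define $x_*(\operatorname{artanh}t)=\operatorname{Re}\Psi(t)$ for $0\le t\le a$.

To see that $x_*$ is nonincreasing, consider

$$
H(t)=\operatorname{Im}\{\Psi(t)-i\operatorname{artanh}t\}=\operatorname{Im}\Psi(t)-\tfrac12\log\Big|\frac{1+t}{1-t}\Big| .
$$

This harmonic function is bounded above. It vanishes on the imaginary axis, at infinity and on $[0,a]$, and it is nonpositive on $[a,1]$ and $[b,\infty)$. If $b>1$, it extends harmonically across $(1,b)$ by even reflection, because $\operatorname{Re}\Psi=0$ there. In either case the maximum principle gives $H\le0$. The function $\Psi-i\operatorname{artanh}$ is real on $(0,a)$ and so continues analytically across that interval. There the Cauchy–Riemann equations give $d\operatorname{Re}\Psi/dt=\partial H/\partial(\operatorname{Im}t)\le0$, as required.

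Now define $u$ on the closure of $\Omega_+$ by

$$
u(\Psi(t))=\operatorname{Im}\Big\{t\Psi(t)-\int_0^t\Psi(t')\,dt'\Big\}.
$$

It is continuous, including at $\Psi(\infty)=L$, and harmonic inside, with

$$
u_y+iu_x=t. \tag{A.6}
$$

For $t\in[0,a]$ we get $u=t\operatorname{artanh}t-\int_0^t\operatorname{artanh}t'\,dt'=\log\cosh y$ and $(u_x,u_y)=(0,\tanh y)$. For real $t\ge b$, (A.5) gives $u=-B$.

Extend $u$ evenly in both coordinates, and set $u=\log\cosh y$ outside $\Omega$. By (A.6), the normal derivative vanishes on $(L,R)$ and on the vertical side of $\Omega_+$, so reflection proves (ii). Since $u_x$ and $u_y$ are positive in $\Omega_+$, and $u_x>0$ on $(L,R)$, assertion (i) follows.

It remains to check subharmonicity. At points of $[-L,L]$ the sub-mean inequality holds because $u$ attains its minimum there. Outside the closure of $\Omega$ the Laplacian is $\cosh^{-2}y>0$. The curve $\partial\Omega$ is rectifiable because $x_*$ is monotone, and $\nabla u$ is continuous across it. By Green's formula, the distributional Laplacian therefore has no contribution from $\partial\Omega$. $\square$

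**Proof of Theorem 1.** Suppose that along a subsequence $n\le\nu:=\log N/(2\beta_1)$ for some $\beta_1>\beta(\sigma)$. By (A.2) and continuity, we can choose $(a,b)$ with

$$
L=\arccos\sigma,\qquad R>\pi/2,\qquad B<\beta_1 .
$$

Take $u$ and $\Omega$ from Lemma 2. Since $\pi/2\in\Omega$, the number $\gamma=-u(\pi/2)/(2\beta_1)$ lies in $(0,1/2)$. Fix $\alpha>0$ with $4\alpha<\gamma$ and $1/2-2\alpha>B/(2\beta_1)$. Put

$$
\rho_1=N^{-\alpha},\qquad\delta=N^{-1/2+2\alpha},\qquad\varepsilon=N^{-(1-\alpha)/2}.
$$

Then $\delta=o(\rho_1)$ and $\varepsilon=o(\rho_1^2)$. All statements below hold for large $N$.

We may assume that $c_0=1$ and that $G$ is nondecreasing. By (2.2), $T$ is not constant on samples from $\{-1,1\}^2$. After an affine change absorbed in $G$, its minimum on these samples is $0$ and its maximum is $1$.

For $z\in\mathbb C$ and $\rho\in[\rho_1/2,4\rho_1]$, define

$$
P_{z,\rho}(\xi_1,\xi_2)=\tfrac14\,(1+\xi_1\sin z+\xi_1\xi_2\,\rho\cos z),\qquad\xi_1,\xi_2\in\{-1,1\}.
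$$

For real $z=x\in[-L,L]$, this is a law in $\mathcal P_\sigma$ with $EY=0$ and correlation $\rho$. For general $z$, let $\Theta(z,\rho)$ be the integral of $T$ against the $n$-fold product of $P_{z,\rho}$. It is entire in $z$. For $z=x+iy$ we have $|1\pm\sin z|=\cosh y\pm\sin x$ and $|\cos z|\le\cosh y$. Hence

$$
|\Theta(z,\rho)|\le\{(1+\rho)\cosh y\}^n\le2\cosh^\nu y. \tag{A.7}
$$

*Step 1: $\Theta$ is nearly constant in $x$.* Let $x\in[-L,L]$, and let $\bar T$ be the average in (2.1). Under $P_{x,\rho}$, Chebyshev's inequality gives $|\bar T-\Theta(x,\rho)|\le m^{-1/2}$ with probability at least $3/4$. By (2.2), there is therefore a real number $\bar t(x,\rho)$ with

$$
|\bar t(x,\rho)-\Theta(x,\rho)|\le m^{-1/2},\qquad|G(\bar t(x,\rho))-\rho^{e_0}|<\varepsilon. \tag{A.8}
$$

Let $\rho\in\{\rho_1,2\rho_1,3\rho_1\}$. Changing $\rho$ by $\delta$ changes $\rho^{e_0}$ by at least $\rho_1\delta>2\varepsilon$. Monotonicity of $G$ thus implies

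$$
\bar t(0,\rho-\delta)<\bar t(x,\rho)<\bar t(0,\rho+\delta).
$$

The total variation bound for product measures gives $|\Theta(0,\rho\pm\delta)-\Theta(0,\rho)|\le n\delta$. Consequently,

$$
|\Theta(x,\rho)-\Theta(0,\rho)|\le2m^{-1/2}+n\delta\le e^{-B\nu},\qquad x\in[-L,L]. \tag{A.9}
$$

*Step 2: $\Theta$ is nearly constant in $\rho$.* The function $\log|\Theta(z,\rho)-\Theta(0,\rho)|-\nu u(z)$ is subharmonic in $\Omega\setminus[-L,L]$. By (A.7), (A.9) and Lemma 2, it is at most $\log3$ on the boundary. The maximum principle gives

$$
|\Theta(\pi/2,\rho)-\Theta(0,\rho)|\le3e^{\nu u(\pi/2)}=3N^{-\gamma}.
$$

But $P_{\pi/2,\rho}$ does not depend on $\rho$. So $\Theta(0,\rho_1)$, $\Theta(0,2\rho_1)$ and $\Theta(0,3\rho_1)$ are within $6N^{-\gamma}$ of each other.

*Step 3: a small fraction of the segments can cause a large error.* Work under $P_{0,2\rho_1}$, which gives each cell probability at least $1/5$. Suppose first that $\Theta(0,2\rho_1)\le1/2$, and put $j=\lceil20mN^{-\gamma}\rceil\le m$.

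With probability at least $\frac34\,5^{-nj}$, the first $j$ segments all have $T=1$ and the sum over the others is within $\sqrt m$ of its mean. Since $m^{-1/2}\le N^{-\gamma}$, on this event

$$
\bar T\ge\Theta(0,2\rho_1)+10N^{-\gamma}-m^{-1/2}\ge\bar t(0,3\rho_1).
$$

By (A.8), it follows that $\bar\omega-\omega\ge(3\rho_1)^{e_0}-(2\rho_1)^{e_0}-\varepsilon\ge N^{-2\alpha}$. If instead $\Theta(0,2\rho_1)>1/2$, we use $T=0$ and $\bar t(0,\rho_1)$, and obtain $\bar\omega-\omega\le-N^{-2\alpha}$ with the same probability bound.

In both cases, (2.2) with $\tau=2\alpha$ yields

$$
\tfrac34\exp\{-(20N^{1-\gamma}+n)\log5\}\le\eta\exp(-N^{1-4\alpha}/\eta).
$$

This is false for large $N$, because $4\alpha<\gamma$. $\square$

The proof of Theorem 2 needs two further lemmas. Define

$$
\Phi(v)=\frac12\log\frac{1+|v|+|1-v|}2,\qquad v\in\mathbb C .
$$

This function is subharmonic and nonnegative, and it vanishes exactly on $[0,1]$. It satisfies $\Phi(\cos^2z)=\log\cosh(\operatorname{Im}z)$.

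**Lemma 3.** *Let $F$ be a real polynomial of degree at most $d$ with $|F|\le Ae^{2d\Phi}$ on $\mathbb C$. There is a statistic $S$ such that $ES(X_1,\dots,X_{2d})=F(v_X)$ for every law of $X$ on $[-1,1]$, and $|S|\le Ae^{o(d)}$. The term $o(d)$ does not depend on $F$.*

**Proof of Lemma 3.** We use an inequality for the simplex due to Baran (1988), and include its short proof. Let $\Pi$ be a polynomial of degree $j$ bounded by one on probability vectors. Then, for complex $q$ with $\sum_iq_i=1$,

$$
|\Pi(q)|\le\exp(j\operatorname{arcosh}\|q\|_1). \tag{A.10}
$$

Indeed, write $q_i=\zeta_i^2$. Since $\sum_i\zeta_i^2=1$, we have $\zeta=o_1\cos(iy)+o_2\sin(iy)$ for real orthonormal vectors $o_1,o_2$, where $y\ge0$ and $\cosh2y=\|q\|_1$. Evaluating $\Pi$ at the coordinatewise square of $o_1\cos t+o_2\sin t$ gives a trigonometric polynomial of degree at most $2j$, bounded by one for real $t$. Its modulus at $t=iy$ is at most $e^{2jy}$, which is (A.10).

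Put $h=1/\lceil\sqrt d\,\rceil$. Round $X$ at random to an adjacent point $\xi\in h\mathbb Z\cap[-1,1]$, with $E(\xi\mid X)=X$. Let $\iota$ be a Bernoulli variable with conditional mean $\operatorname{var}(\xi\mid X)/h^2$. The pair $(\xi,\iota)$ takes $D=O(\sqrt d)$ values. If $q$ is its law, then

$$
v_X=v(q):=E_q(\xi^2-h^2\iota)-(E_q\xi)^2 .
$$

The quadratic polynomial $v(q)$ lies in $[-h^2,1]$ for every probability vector $q$.

For complex $q$ with sum one, write $v(q)=\cos^2z$. Then $\cos(2jz)$ is the $j$th Chebyshev polynomial in $2v(q)-1$. It has degree $2j$ in $q$ and is bounded by $e^{2jh}$ on probability vectors. Applying (A.10) and letting $j\to\infty$ gives $|\operatorname{Im}z|\le h+\operatorname{arcosh}\|q\|_1$. Hence $\Phi(v(q))\le h+\log\|q\|_1$.

Write the homogenization of $F(v(q))$ to degree $2d$ as $\sum_{|\alpha|=2d}\binom{2d}{\alpha}S_\alpha q^\alpha$. By homogeneity and continuity, its modulus is at most $Ae^{2dh}\|q\|_1^{2d}$ on all of $\mathbb C^D$. Cauchy's estimate on the torus $|q_i|=\alpha_i/(2d)$ gives

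$$
\binom{2d}{\alpha}\Big(\frac\alpha{2d}\Big)^\alpha|S_\alpha|\le Ae^{2dh}.
$$

The factor multiplying $|S_\alpha|$ is the largest probability in a multinomial distribution with at most $(2d+1)^D$ outcomes. Thus $|S_\alpha|\le Ae^{2dh}(2d+1)^D=Ae^{o(d)}$. Finally, let $\alpha$ be the vector of counts of the $2d$ independently rounded observations, and take $S=E(S_\alpha\mid X_1,\dots,X_{2d})$. $\square$

Now take $(a,b)$ with $L=\arccos\sigma$ and $R<\pi/2$. By Lemma 2, the closure of $\Omega$ lies in the strip $|\operatorname{Re}z|<\pi/2$. On this strip, $\cos^2z$ identifies only $z$ and $-z$. So $\Omega'=\cos^2(\Omega)$ is a bounded simply connected domain containing $[\sigma^2,1]$, and its closure avoids $(-\infty,0]$.

**Lemma 4.** *For every $\epsilon>0$, the following holds for all large $d$, uniformly in $f$ and $A$. Let $f$ be holomorphic on $\Omega'$ and real on $[\sigma^2,1]$, with $|f|\le Ae^{2d\Phi}$ on $\Omega'$. Then there is a statistic $S$ of $X_1,\dots,X_{2d}\in[-1,1]$ such that*

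$$
|S|\le Ae^{\epsilon d},\qquad|ES-f(v_X)|\le Ae^{\epsilon d-2Bd}\quad\text{whenever }v_X\ge\sigma^2 .
$$

**Proof of Lemma 4.** We use Hermite interpolation at points distributed according to a potential, as in Saff and Totik (1997). Define $u^*(\cos^2z)=u(z)$ on $\Omega'$, and $u^*=\Phi$ elsewhere. By Lemma 2, $u^*$ is continuous and subharmonic, with $u^*\le\Phi$. It equals $-B$ on $[\sigma^2,1]$ and is harmonic on the rest of $\Omega'$.

Since $2u^*(v)-\log|v|\to0$ at infinity, the Riesz measure $\lambda$ of $2u^*$ is a probability measure. The Riesz representation on the sphere is

$$
2u^*(v)-\tfrac12\log(1+|v|^2)=C_*+\int\log\chi(v,\zeta)\,d\lambda(\zeta),
$$

where $\chi(v,\zeta)=|v-\zeta|\{(1+|v|^2)(1+|\zeta|^2)\}^{-1/2}$. Choose points $\zeta_1,\zeta_2,\dots$ in the support of $\lambda$ whose empirical measures converge weakly to $\lambda$, and put

$$
Q_d(v)=e^{dC_*}\prod_{i=1}^d\frac{v-\zeta_i}{\sqrt{1+|\zeta_i|^2}} .
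$$

The kernels $\max(\log\chi,-j)$ are jointly continuous on the sphere. By Dini's theorem, their $\lambda$-integrals converge uniformly as $j\to\infty$. Therefore

$$
|Q_d|\le e^{2du^*+o(d)}\quad\text{uniformly on }\mathbb C. \tag{A.11}
$$

On compact subsets of $\Omega'\setminus[\sigma^2,1]$ no truncation is needed, so $|Q_d|=e^{2du^*+o(d)}$ there.

Choose two disjoint contours in $\Omega'$ surrounding $[\sigma^2,1]$, so close to $\partial\Omega'$ that $u^*\ge\Phi-\epsilon/4$ on both. On these contours $|f/Q_d|\le Ae^{\epsilon d/2+o(d)}$. For either contour $\Gamma$, set

$$
F(v)=\frac1{2\pi i}\oint_\Gamma f(\zeta)\,\frac{1-Q_d(v)/Q_d(\zeta)}{\zeta-v}\,d\zeta .
$$

This is a polynomial of degree less than $d$. It is the same for both contours, since $Q_d$ has no zero between them. By Cauchy's formula,

$$
\big|F(v)-f(v)I(v\text{ inside }\Gamma)\big|\le\frac{Ae^{\epsilon d/2+o(d)}|Q_d(v)|}{\operatorname{dist}(v,\Gamma)} .
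$$

Every $v$ is at least a fixed distance from one of the two contours. So (A.11) gives

$$
|F|\le Ae^{\epsilon d/2+o(d)}e^{2d\Phi}\ \text{ on }\mathbb C,\qquad|F-f|\le Ae^{\epsilon d/2+o(d)-2Bd}\ \text{ on }[\sigma^2,1].
$$

Taking real parts of the coefficients of $F$ preserves both bounds. Lemma 3 now supplies $S$. $\square$

**Proof of Theorem 2.** By Lemma 1, it suffices to attain every bias exponent $\beta_2<\beta(\sigma)$. By (A.2) and continuity, choose $(a,b)$ with $L=\arccos\sigma$, $R<\pi/2$ and $B>\beta_2$. Put $v_0=\cos^2R\in(0,\sigma^2)$. The closure of $\Omega'$ meets $[0,1]$ in $[v_0,1]$.

*Step 1: a preliminary estimator of $v_X^{-e_1}$.* Apply the construction in Proposition 1 to $r$ Bernoulli variables with mean $v/2$, where $v\in[v_0,1]$, and to the target $v^{-e_1}$. We obtain a statistic satisfying (A.1) with sample size $r$. Its mean is a polynomial $F_r(v)$ with $|F_r(v)|\le C(|v/2|+|1-v/2|)^r$ on $\mathbb C$.

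Such Bernoulli variables can be generated from $r$ disjoint pairs of observations, with conditional means $(X-X')^2/4$. Let $A^X$ be the conditional expectation of the statistic given these $2r$ observations. It has mean $F_r(v_X)$. By Jensen's inequality it inherits (A.1), with $U_n$ replaced by the average over the pairs.

The function $f^X(v)=v^{-e_1}-F_r(v)$ is holomorphic and bounded by $e^{Cr}$ on a fixed neighborhood of the closure of $\Omega'$. It is exponentially small in $r$ on $[v_0,1]$. By the two-constants theorem, $|f^X|\le Ce^{-c_1r}$ on a fixed complex neighborhood of $[v_0,1]$, for some $c_1>0$. On the rest of $\Omega'$, the function $\Phi$ has a positive lower bound. Hence there is a constant $\Lambda\ge1$, independent of $r$, such that

$$
|f^X|\le Ce^{-c_1r}e^{2d\Phi}\quad\text{on }\Omega'\text{ for all }d\ge\Lambda r. \tag{A.12}
$$

Define $A^Y$ and $f^Y$ in the same way with $e_2$, taking common constants.

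*Step 2: estimating the remaining bias.* Let $k$ be the degree of $\theta_0$. Fix $\delta>0$ so small that $B\{1-(k+4+4\Lambda)\delta\}>\beta_2$, and put

$$
r=\lfloor\delta n\rfloor,\qquad d_0=\lceil\Lambda r\rceil,\qquad\ell=\lfloor\{n-(k+4)r\}/2\rfloor .
$$

For $d_0\le d\le\ell$, apply Lemma 4 to (A.12) with $\epsilon=c_1\delta/4$. Call the resulting statistic of $2d$ observations $S_d^X$. For $-1\le d<d_0$, put $S_d^X=0$. For large $n$ and all $-1\le d\le\ell$,

$$
|S_d^X|\le e^{-cn},\qquad|ES_d^X-f^X(v_X)|\le e^{-2B(d-d_0)}. \tag{A.13}
$$

Define $S_d^Y$ likewise.

*Step 3: combining the two margins.* Take four disjoint groups of observations, of sizes $kr$, $2r$, $2r$ and $2\ell$. On the first, let $\hat\theta_0$ be the average of the kernel over $r$ disjoint tuples. Compute $A^X$ on the second and $A^Y$ on the third. In the fourth group, compute $S_d^X$ from the first $2d$ observations and $S_d^Y$ from the last $2d$. Set

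$$
T^*=\hat\theta_0\Big\{A^XA^Y+A^XS_\ell^Y+S_\ell^XA^Y+\sum_{d=0}^\ell(S_d^X-S_{d-1}^X)S_{\ell-d}^Y\Big\}.
$$

The sum lets both margins share the fourth group without halving the exponent. In every product the factors use disjoint observations. By telescoping, the sum has mean

$$
ES_\ell^X\cdot f^Y(v_Y)+\sum_{d=0}^\ell(ES_d^X-ES_{d-1}^X)\{ES_{\ell-d}^Y-f^Y(v_Y)\}.
$$

By (A.13), this differs from $f^X(v_X)f^Y(v_Y)$ by at most $Cne^{-2B(\ell-2d_0)}$. Since

$$
\omega=\theta_0\{EA^X+f^X(v_X)\}\{EA^Y+f^Y(v_Y)\},
$$

another use of (A.13) and the choice of $\delta$ give

$$
|ET^*-\omega|\le Cne^{-2B(\ell-2d_0)}\le Ce^{-\beta_2n}.
$$

Moreover, $|T^*-\hat\theta_0A^XA^Y|\le Cne^{-cn}$ on every sample. The three factors $\hat\theta_0$, $A^X$ and $A^Y$ are bounded, and each is within $Cn^{-1/2}$ of its target in $\psi_2$ norm. So $T^*$ is bounded and $\|T^*-\omega\|_{\psi_2}\le Cn^{-1/2}$. Multiplying their linear expansions gives

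$$
\|T^*-\omega-\nabla g(\theta)^T(V-\theta)\|_2\le C/n,
$$

where $V$ consists of averages of the kernels of $\theta_0$, $v_X$ and $v_Y$. Let $T_n$ be the average of $T^*$ over all orderings of the segment. This turns $V$ into $U_n$ and preserves the bounds. Thus $T_n$ has bias exponent $\beta_2$. $\square$
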